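# The Gain from Choosing the Sampling Phase in Lossy Compression of Cyclostationary Gaussian Processes with Finite Memory and Analytic Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded processing delay lets an encoder start every block of an asynchronously sampled cyclostationary Gaussian process at the best sampling phase. We ask how many nats per block this saves under mean-squared error distortion, for finite-memory sources whose autocorrelation is analytic in time. Let $q_k$ be the continued-fraction denominators of the ratio of the sampling interval to the period. We show that the gain at blocklength $l$ is $O\big(1+\sum_k\min\{l,q_{k+1}\}q_k^{-3}\big)$. It is therefore bounded for almost every ratio, and it is $o(\sqrt l)$ when the irrationality exponent of the ratio is below $7$. We then consider sources in which only adjacent samples are correlated, with a constant covariance. For almost every water level in the covariance spectrum, the bound is sharp if the Lyapunov exponent is positive, whereas $q_k^{-3}$ can be replaced by an exponentially small factor if it vanishes. When, in addition, the variance is sinusoidal, we find the order of the gain on both sides of this transition, for water levels in the spectrum outside a set of arbitrarily small measure.

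## 1. Introduction

Communications signals are commonly modeled as continuous-time (CT) wide-sense cyclostationary (WSCS) processes. If the sampling interval is incommensurate with the period of such a process, then consecutive blocks of samples begin at different phases and have different covariance matrices. Some blocks are thus cheaper to compress than others. An encoder that may wait between blocks can begin each of them at the cheapest phase.

This scheme was introduced for source coding in [1], where its rate-distortion function (RDF) was expressed as the limit superior of phase-optimized synchronous RDFs, assuming diagonal dominance and low distortion. In this work we ask *how much the choice of phase saves*. The first Szegő theorem for almost periodic operators [5] implies that the saving per sample vanishes as the blocklength $l$ grows. It does not tell whether the saving per block is bounded, or whether it can exceed the $\sqrt l$ term of finite-blocklength compression.

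The RDF of WSCS Gaussian processes was derived in [2]. Asynchronous sampling was treated in [3] for memoryless sources, and in [4] for sources with memory but no processing delay. The finite-blocklength expansion for Gaussian sources in [6] is centered at the $l$-letter RDF, which is shown there to converge at rate $O(1/l)$ for autoregressive sources. For almost periodic covariances, the closest result is the strong Szegő theorem of Ehrhardt and Zhou [7]. It treats determinants, which correspond to low distortion, under Diophantine and factorization assumptions. At higher distortion the water level meets the spectrum, and the relevant function of the covariance is not twice differentiable. A related role of the irrationality exponent, in charge fluctuations of quasiperiodic systems, is studied in [8].

***Main Contributions:*** For finite-memory sources with an analytic autocorrelation function (AF), we expand the water-filling functional of a block as a sum over the rational approximants of the sampling ratio. The remainder is bounded for every irrational ratio and every positive water level, and diagonal dominance is not required. This gives an upper bound on the gain. For sources with one-step memory and a constant adjacent-sample covariance, we show that at almost every water level in the spectrum the Lyapunov exponent decides whether the bound is sharp or can be improved exponentially. For a sinusoidal variance, the transition occurs when the adjacent-sample covariance equals half the amplitude of the sinusoid.

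***Organization:*** Sec. 2 gives the model, the problem and the background results. Sec. 3 states the results, Sec. 4 discusses examples, and Sec. 5 concludes. The proofs are in the appendices.

## 2. Preliminaries, Model and Problem Statement

### 2.1 Notations

Information is measured in nats. We write $a^+=\max\{a,0\}$ and $e(x)=\exp(2\pi \mathrm ix)$. The Fourier coefficients of a $1$-periodic function are $\hat f(m)=\int_0^1f(\phi)e(-m\phi)\,d\phi$. Measure on the real line is Lebesgue measure unless stated otherwise. The constants $C,c>0$ may change between occurrences. They may depend on the source and on parameters fixed in an argument, but not on the blocklength, the phase or the approximating frequency.

### 2.2 Sampled Cyclostationary Processes

Let $X_c(t)$ be a real zero-mean CT WSCS Gaussian process. We normalize its period to $1$ and sample it at an irrational interval $\alpha\in(0,1)$, obtaining $X_\phi[u]=X_c(\phi+u\alpha)$. In the notation of [1], $\alpha=1/(p+\epsilon)$. The statistics of the samples are determined by the $1$-periodic functions
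$$b_d(t)=b_{-d}(t)=\mathbb E\{X_c(t-d\alpha/2)\,X_c(t+d\alpha/2)\},\qquad d\in\mathbb Z .$$
We assume throughout:

* **Finite memory:** for some $\tau\ge1$, $b_\tau\not\equiv0$ and $b_d\equiv0$ for $|d|>\tau$.
* **Analyticity:** for some $r>0$, each $b_d$ extends to a bounded analytic function on $|\operatorname{Im}t|<2r$.

Keeping these functions fixed, define for every real $\xi$ the operator on $\ell^2(\mathbb Z)$ with entries
$$\big(\mathsf H_\xi(\phi)\big)_{u,v}=b_{v-u}\big(\phi+(u+v)\xi/2\big).$$
Let $K$ bound all of their norms for $|\operatorname{Im}\phi|\le r$. The covariance matrix $\mathsf C_l(\phi)$ of $\mathbf X_\phi^l=(X_\phi[u])_{u=0}^{l-1}$ is the section $0\le u,v<l$ of $\mathsf H_\alpha(\phi)$.

The *density of states* $N_\xi$ is the probability measure defined by $\int\chi\,dN_\xi=\int_0^1\chi(\mathsf H_\xi(\phi))_{0,0}\,d\phi$ for continuous $\chi$. We write $N=N_\alpha$. The spectrum $\Sigma$ of $\mathsf H_\alpha(\phi)$ does not depend on $\phi$ and equals the support of $N$ (see [5], [9]).

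### 2.3 Problem Formulation

For $0<D<\int_0^1b_0$, define
$$B_l(\phi,D)=\inf\big\{I(\mathbf X^l_\phi;\hat{\mathbf X}^l):\ \mathbb E\|\mathbf X^l_\phi-\hat{\mathbf X}^l\|^2\le lD\big\}.$$
This is the optimal number of nats per block for compressing independent blocks that all begin at phase $\phi$. The scheme of [1] minimizes it over $\phi$.

**Definition 1 (Phase gain).** The gain of the best phase over a uniformly chosen phase, and its running maximum, are
$$G_l(D)=\int_0^1B_l(\phi,D)\,d\phi-\min_\phi B_l(\phi,D),\qquad G_l^*(D)=\max_{n\le l}G_n(D).$$

Let $g_\theta(x)=x/(2\theta)$ for $x\le\theta$, and $g_\theta(x)=\frac12+\frac12\ln(x/\theta)$ for $x>\theta$. In Lagrangian form, reverse water-filling reads
$$B_l(\phi,D)=\sup_{\theta>0}\Psi_l(\phi,\theta),\qquad \Psi_l(\phi,\theta)=\operatorname{tr}g_\theta(\mathsf C_l(\phi))-\frac{lD}{2\theta}.\tag{1}$$
Similarly, let $\Psi(\theta)=\int g_\theta\,dN-D/(2\theta)$ and $R(D)=\max_\theta\Psi(\theta)$. The unique maximizer is the *water level* $\theta_D$, which solves $\int\min\{x,\theta\}\,dN(x)=D$. The map $D\mapsto\theta_D$ is a locally bi-Lipschitz bijection onto $(0,\max\Sigma)$, so null sets of distortions and of water levels correspond.

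### 2.4 Relevant Arithmetic and Spectral Definitions

Let $p_k/q_k$, $k\ge0$, be the convergents of $\alpha$, and let $\delta_k=\alpha-p_k/q_k$. Recall that
$$\frac1{2q_{k+1}}<q_k|\delta_k|<\frac1{q_{k+1}},\qquad q_{k+2}\ge2q_k .\tag{2}$$
The irrationality exponent of $\alpha$ is $\mu=1+\limsup_k\ln q_{k+1}/\ln q_k$. We also set $\beta=\limsup_k(\ln q_{k+1})/q_k$, which is zero whenever $\mu<\infty$. Our results are expressed through
$$\Lambda_l(\kappa)=1+\sum_{k\ge0}\min\{l,q_{k+1}\}\,\frac{\kappa^{q_k}}{q_k^3},\qquad0<\kappa\le1 .$$
By dominated convergence, $\Lambda_l(\kappa)=o(l)$.

**Definition 2 (Exact order).** The gain has *exact order* $\Lambda_l(\kappa)$ on a set $\mathcal A$ of water levels if both of the following hold:

* $G_l^*(D)=O(\Lambda_l(\kappa))$ whenever $\theta_D\in\mathcal A$.
* For every $\varepsilon>0$ there is $c>0$ such that, for each $l$, we have $1+G_l^*(D)\ge c\Lambda_l(\kappa)$ for all $\theta_D\in\mathcal A$ outside a set of measure at most $\varepsilon$.

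**Definition 3 (One-step source).** The source is a *one-step source* if $\tau=1$ and $b_1\equiv\rho>0$. Its *Lyapunov exponent* is $L(\theta)=\int\ln|\theta-x|\,dN(x)-\ln\rho$.

For a one-step source, define the transfer matrices
$$\mathsf M(z,\phi)=\begin{pmatrix}(z-b_0(\phi))/\rho&-1\\1&0\end{pmatrix},\qquad \mathsf M_n^\xi(z,\phi)=\mathsf M(z,\phi+(n-1)\xi)\cdots\mathsf M(z,\phi).$$
By the Thouless formula [9], $L(\theta)\ge0$ is the phase-averaged exponential growth rate of $\mathsf M^\alpha_n(\theta,\cdot)$. We use three further known facts about one-step sources.

* **(F1)** [10] Every point of $\Sigma$ is within $C|\alpha-\xi|^{1/2}$ of $\bigcup_\phi\operatorname{spec}\mathsf H_\xi(\phi)$.
* **(F2)** [11, Thm. 1.2] For almost every $\theta$ with $L(\theta)=0$, there is an analytic $1$-periodic $\mathrm{SL}(2,\mathbb R)$-valued function $\mathsf B$ such that $\mathsf B(\phi+\alpha)\mathsf M(\theta,\phi)\mathsf B(\phi)^{-1}$ is a rotation for every real $\phi$.
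* **(F3)** [10], [12] If $b_0(t)=a+2\lambda\cos2\pi t$ with $0<\lambda\neq\rho$, then $\Sigma$ has measure $4|\lambda-\rho|$.

## 3. Results

Let $f_\xi(\phi)=g_\theta(\mathsf H_\xi(\phi))_{0,0}$. The *ripple* of the $k$-th convergent is
$$P_k(\phi)=\frac1{q_k}\sum_{u=0}^{q_k-1}f_{p_k/q_k}\Big(\phi+\frac u{q_k}\Big)-\int_0^1f_{p_k/q_k}.$$
It is the phase-dependent part of the water-filling functional, per sample, at the synchronous ratio $p_k/q_k$. It depends on $\theta$, has mean zero and has period $1/q_k$. Define also
$$E_l(\phi,\theta)=\operatorname{tr}g_\theta(\mathsf C_l(\phi))-l\!\int g_\theta\,dN,\qquad Q_{k,l}(\phi)=\int_0^lP_k(\phi+s\delta_k)\,ds .$$
The first theorem says that an asynchronous block accumulates the ripples of all the convergents, each drifting at its own speed $\delta_k$.

**Theorem 1.** *Consider the model of Sec. 2.2 and fix $\theta_0>0$. There is $C$ such that for all $\theta\in[\theta_0,K]$ and all $l,k,\phi$,*
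$$\Big|E_l(\phi,\theta)-\sum_{k\ge0}Q_{k,l}(\phi)\Big|\le C,\qquad |P_k(\phi)|\le Cq_k^{-3}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Consider the model of Sec. 2.2. For every $0<D<\int_0^1b_0$,*
$$G_l(D)\le2\max_\phi|B_l(\phi,D)-lR(D)|=O(\Lambda_l(1)).$$
*In particular, these quantities are bounded if $\sum_kq_{k+1}/q_k^3<\infty$, and are $o(\sqrt l)$ if $\mu<7$. If $\theta_D\notin\Sigma$, they are $O(\Lambda_l(\kappa))$ for some $\kappa=\kappa(D)<1$.*

*Proof.* See Appendix B. ∎

For water levels inside the spectrum, two different behaviors occur.

**Theorem 3.** *Consider a one-step source.*

*(a) The gain has exact order $\Lambda_l(1)$ on $\{\theta\in\Sigma:L(\theta)>0\}$.*

*(b) For almost every $\theta_D$ with $L(\theta_D)=0$, there is $\kappa=\kappa(D)<1$ such that $G^*_l(D)=O(\Lambda_l(\kappa))$.*

**Theorem 4.** *Consider a one-step source with $b_0(t)=a+2\lambda\cos2\pi t$, where $0<\lambda\ne\rho$ and $a>2\lambda+2\rho$. Let*
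$$\kappa=\min\{1,\lambda/\rho\}.$$
*Then $G_l^*(D)=O(\Lambda_l(\kappa))$ for every $0<D<a$, and the gain has exact order $\Lambda_l(\kappa)$ on $\Sigma$, which has positive measure.*

*Proof of Thms. 3 and 4.* See Appendix C. ∎

**Corollary 1.** *Suppose the gain has exact order $\Lambda_l(\kappa)$ on $\mathcal A$, as in Thms. 3(a) and 4. Then, for almost every $\theta_D\in\mathcal A$,*
$$\sup_lG_l(D)<\infty\iff\sum_k\frac{q_{k+1}\,\kappa^{q_k}}{q_k^3}<\infty,$$
*and*
$$\limsup_{l\to\infty}\frac{\ln(1+G_l(D))}{\ln l}=\begin{cases}\Big(1-\dfrac3{\mu-1}\Big)^+,&\kappa=1,\\[2mm]\Big(1-\dfrac{\ln(1/\kappa)}\beta\Big)^+,&\kappa<1,\end{cases}$$
*where the last expression is $0$ if $\beta=0$.*

*Proof.* See Appendix D. ∎

## 4. Examples and Discussion

The series in Thm. 2 converges whenever $\mu<4$. This covers almost every sampling ratio and, by Roth's theorem, every algebraic one. For these ratios the best phase saves only a bounded number of nats per block, however long the block is. Under the diagonal dominance condition of [1] we have $\min\Sigma\ge\gamma_c$, so $D<\gamma_c$ gives $\theta_D=D\notin\Sigma$. For an analytic AF, the gain in that regime is thus bounded for every ratio with $\beta=0$.

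One-step sources arise from finite-memory CT processes. Let $Z_1,Z_2$ be independent stationary Gaussian processes with AF $(1-|s|/\alpha)^+$ at lag $s$. For any analytic $1$-periodic $b_0\ge2\rho$, take
$$X_c(t)=\sqrt{b_0(t)-2\rho}\;Z_1(t)+\sqrt\rho\,\big(Z_2(t)+Z_2(t-\alpha)\big).$$

For example, let $b_0(t)=5+2\cos2\pi t$, and let $\alpha$ have $\mu=10$. If $\rho=0.9$, then for a set of distortions of positive measure the gain reaches $l^{2/3+o(1)}$ along a sequence of blocklengths. If $\rho=1.1$, the gain is bounded at every distortion. The two sources have the same variance function and the same sampling ratio.

Under the regularity assumptions of [6, Cor. 2], the logarithm of the minimal code size at a fixed excess-distortion probability is $B_l$ plus a dispersion term of size $O(\sqrt l)$, up to $O(\ln l)$. By Thm. 2, if $\mu<7$ then $B_l$ may be replaced by $lR(D)$ with an $o(\sqrt l)$ error, uniformly in the phase. By Thm. 4 and Cor. 1, this uniform replacement can fail for every ratio with $\mu>7$.

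## 5. Conclusion

For finite-memory sources with an analytic AF, we have bounded the number of nats saved by choosing the sampling phase, and shown that it stays bounded for almost every sampling ratio. For one-step sources and almost every water level in the spectrum, the Lyapunov exponent decides whether the bound is sharp, and stronger correlation can remove an unbounded gain altogether. Our lower bounds are restricted to one-step sources and allow exceptional water levels. AFs that are only piecewise smooth, such as the numerical example in [1], are not covered.

## Appendix A. Proof of Thm. 1

We first set up a contour representation and a spectral representation, and then prove three lemmas. All estimates are uniform in $\theta\in[\theta_0,K]$.

Write
$$g_\theta(x)=\frac x{2\theta}+h(x)\mathbf 1_{x>\theta},\qquad h(z)=\frac12\Big(\ln\frac z\theta+1-\frac z\theta\Big).$$
Let $\Gamma$ be the positively oriented boundary of the rectangle $\theta\le\operatorname{Re}z\le K+1$, $|\operatorname{Im}z|\le1$. Put $y=y(z)=|\operatorname{Im}z|$ on its left side and $y=1$ on its other sides. Since $h(\theta)=h'(\theta)=0$, on $\Gamma$ we have
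$$\operatorname{dist}(z,[-K,K])\ge y,\qquad|h(z)|\le Cy^2,\qquad|h'(z)|\le Cy .$$
Cauchy's formula gives
$$h(x)\mathbf 1_{x>\theta}=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{h(z)}{z-x}\,dz,\qquad x\in[-K,K],\tag{A.1}$$
and the same identity holds for $h'$.

For a reduced fraction $\xi=p/q$, let $\mathsf S(\phi,\nu)$ be the $q\times q$ matrix acting on $q$-periodic sequences by
$$(\mathsf S\psi)_u=\sum_db_d\big(\phi+(u+d/2)\xi\big)\,e^{\mathrm id\nu/q}\,\psi_{u+d}.$$
It is Hermitian for real $\phi,\nu$. The function $\det(z-\mathsf S)$ has period $1/q$ in $\phi$ and period $2\pi$ in $\nu$. By Floquet theory, the spectrum of $\mathsf H_\xi(\phi)$ is the union of the $q$ intervals swept by the ordered eigenvalues of $\mathsf S(\phi,\nu)$ as $\nu$ varies. Moreover,
$$\int\chi\,dN_{\xi,\phi}:=\frac1q\sum_{u=0}^{q-1}\chi(\mathsf H_\xi(\phi))_{u,u}=\frac1{2\pi q}\int_0^{2\pi}\operatorname{tr}\chi(\mathsf S(\phi,\nu))\,d\nu .$$
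The average of $N_{\xi,\phi}$ over $\phi$ is $N_\xi$, and the ripple of $p/q$ is $P(\phi)=\int g_\theta\,d(N_{\xi,\phi}-N_\xi)$.

A Neumann series shows that, for a sufficiently small $c$ and $z\in\Gamma\setminus\{\theta\}$,
$$\|(z-\mathsf H_\xi(\phi))^{-1}\|,\ \|(z-\mathsf S(\phi,\nu))^{-1}\|\le\frac2y\quad\text{if }|\operatorname{Im}\phi|\le cy,\ |\operatorname{Im}\nu|\le cqy.\tag{A.2}$$
The bound for $\mathsf H_\xi$ holds for every real $\xi$.

The first lemma is a version of the bound of Craig and Simon [13].

**Lemma A.1.** *For all real $\xi$ and complex $z$, $\int\ln|z-x|\,dN_\xi(x)\ge\int_0^1\ln|b_\tau|>-\infty$. In particular, $N_\xi$ has no atoms.*

*Proof.* For $\xi=p/q$, $\det(z-\mathsf S)$ is a Laurent polynomial in $e^{\mathrm i\nu/q}$ with top coefficient $\pm\prod_ub_\tau(\phi+(u+\tau/2)\xi)$. By Jensen's formula, the $\nu$-average of $\ln|\det(z-\mathsf S)|$ is at least the log-modulus of this coefficient. Divide by $q$ and average over $\phi$. The moments of $N_\xi$ are continuous in $\xi$, so the bound extends to all $\xi$ when $z$ is not real. Monotone convergence gives it for real $z$. ∎

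**Lemma A.2.** *For all real $\xi,\xi'$ and all $M>0$,*
$$\sum_{|m|\ge M}|\hat f_\xi(m)|^2\le CM^{-4},\tag{A.3}$$
$$\int_0^1|f_\xi-f_{\xi'}|\,d\phi\le C|\xi-\xi'|.\tag{A.4}$$

*Proof.* The linear part of $g_\theta$ contributes $b_0/(2\theta)$, which is analytic and independent of $\xi$. By (A.1), it remains to study $\mathcal G_\xi=((z-\mathsf H_\xi(\phi))^{-1})_{0,0}$.

By (A.2) and Parseval's identity on the lines $\operatorname{Im}\phi=\pm cy$, the Fourier coefficients of $\mathcal G_\xi$ with $|m|\ge M$ have $\ell^2$-norm at most $Cy^{-1}e^{-cyM}$. Multiplying by $|h|\le Cy^2$ and integrating over $\Gamma$ gives (A.3).

Next, let $\psi_\xi$ be the zeroth column of $(z-\mathsf H_\xi)^{-1}$. Let $\mathsf U_n$ be multiplication by $\min\{|u|,n\}$. It annihilates the zeroth basis vector, so
$$(z-\mathsf H_\xi)\mathsf U_n\psi_\xi=[\mathsf U_n,\mathsf H_\xi]\psi_\xi .$$
The commutator has norm at most $C$, because $\mathsf H_\xi$ is banded. Letting $n\to\infty$ gives $\|(|u|\psi_\xi(u))_u\|\le Cy^{-1}\|\psi_\xi\|$.

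The band matrix $\mathsf H_\xi-\mathsf H_{\xi'}$ has $(u,v)$ entry bounded by $C|\xi-\xi'|(1+|v|)$. The resolvent identity therefore yields
$$|\mathcal G_\xi-\mathcal G_{\xi'}|=|\psi_{\xi'}^T(\mathsf H_\xi-\mathsf H_{\xi'})\psi_\xi|\le C|\xi-\xi'|\,y^{-1}\big(\|\psi_\xi\|^2+\|\psi_{\xi'}\|^2\big).$$
Now $\int_0^1\|\psi_\xi\|^2d\phi=\int|z-x|^{-2}dN_\xi(x)$. After multiplication by $|h|$, the contribution of the left side of $\Gamma$ is controlled by
$$\int\!\!\int_0^1\frac{y\,dy}{(x-\theta)^2+y^2}\,dN_\xi(x)=\frac12\int\ln\frac{(x-\theta)^2+1}{(x-\theta)^2}\,dN_\xi(x)\le C,$$
where we used Lemma A.1. The same holds for $\xi'$, and on the other sides of $\Gamma$ the resolvents are bounded. This proves (A.4). ∎

For $\xi=p/q$, define
$$V_z(\phi)=\frac1{2\pi q}\int_0^{2\pi}\frac{\partial_\phi\det(z-\mathsf S)}{\det(z-\mathsf S)}\,d\nu .$$
Using $\partial_\phi\operatorname{tr}g_\theta(\mathsf S)=\operatorname{tr}[g_\theta'(\mathsf S)\partial_\phi\mathsf S]$ and (A.1) for $h'$, we obtain
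$$P'(\phi)=\frac1{2\theta q}\sum_{u=0}^{q-1}b_0'\Big(\phi+\frac uq\Big)-\frac1{2\pi\mathrm i}\oint_\Gamma h'(z)V_z(\phi)\,dz.\tag{A.5}$$
The next lemma adapts the Fourier estimate for subharmonic functions in [14, Ch. 4].

**Lemma A.3.** *For $m\ne0$, $|\hat V_z(m)|\le Ce^{-cy|m|}$ and $|\hat P(m)|\le C|m|^{-3}$. Both coefficients vanish unless $q$ divides $m$.*

*Proof.* The last claim follows from periodicity. Since $\overline{V_z}=V_{\bar z}$ on the real line, we may assume $m>0$. Consider
$$v(\phi)=\frac1{2\pi q}\int_0^{2\pi}\ln|\det(z-\mathsf S(\phi,\nu))|\,d\nu .$$
This function is subharmonic and at most $C$ on $|\operatorname{Im}\phi|<r$. By (A.2), it is harmonic on $|\operatorname{Im}\phi|<\eta:=cy$, where we take $c\le r/8$.

Let $v_m(t)=\int_0^1v(x+\mathrm it)e(-mx)\,dx$. The function $v_0$ is convex, and $v_0(0)\ge-C$ by Lemma A.1. Hence $v_0(t)\ge2v_0(0)-v_0(-t)\ge-C$. It follows that $|v_m(t)|\le\int_0^1|v(x+\mathrm it)|\,dx\le C$, and that the measure $v_0''$ has mass at most $C$ on $[-r/2,r/2]$. Since $\Delta v\ge0$, we also have $|v_m''-4\pi^2m^2v_m|\le v_0''$ as measures.

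Set $w(t)=e^{2\pi mt}(2\pi mv_m-v_m')$. Then $|dw|\le e^{2\pi mt}v_0''$, and $v_0''$ vanishes on $(-\eta,\eta)$. On the real line $V_z=\partial_xv-\mathrm i\partial_tv$, so $\hat V_z(m)=\mathrm iw(0)$.

Take a fixed smooth $\chi$ that equals $0$ for $t\le-r/2$ and $1$ for $t\ge-r/4$. Integration by parts gives
$$w(0)=\int_{-r/2}^0\chi\,dw+\int_{-r/2}^{-r/4}(4\pi m\chi'+\chi'')\,e^{2\pi mt}v_m\,dt .$$
Thus $|w(0)|\le Ce^{-2\pi m\eta}+Cme^{-\pi mr/2}\le Ce^{-2\pi m\eta}$. Finally, (A.5) gives
$$m|\hat P(m)|\le Ce^{-cm}+C\int_0^1ye^{-cym}\,dy\le Cm^{-2}.\qquad∎$$

Summing over the multiples of $q_k$ proves $|P_k|\le Cq_k^{-3}$. In particular, $\sum_kQ_{k,l}$ converges uniformly for each $l$. We prove the expansion in three steps.

*Step 1: Removing the block boundary.* We use the argument of Laptev and Safarov [15]. Let $\Pi$ project onto the coordinates $0,\dots,l-1$, and write $\mathsf H=\mathsf H_\alpha(\phi)$. If $\psi$ is a unit eigenvector of $\mathsf C_l(\phi)$ with eigenvalue $x$, then the spectral measure of $\mathsf H$ at $\psi$ has mean $x$ and variance $\|(1-\Pi)\mathsf H\psi\|^2$. Since $g_\theta'$ is Lipschitz,
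$$|\langle\psi,g_\theta(\mathsf H)\psi\rangle-g_\theta(x)|\le C\|(1-\Pi)\mathsf H\psi\|^2 .$$
Sum over an eigenbasis. The matrix $(1-\Pi)\mathsf H\Pi$ has a bounded number of nonzero entries, so $\operatorname{tr}g_\theta(\mathsf C_l)=\sum_{u=0}^{l-1}f_\alpha(\phi+u\alpha)+O(1)$. By (A.3), $\sum_m|\hat f_\alpha(m)|\le C$, and hence
$$E_l(\phi,\theta)=\sum_{m\neq0}\hat f_\alpha(m)\,e(m\phi)\,\frac{e(lm\alpha)-1}{e(m\alpha)-1}+O(1).\tag{A.6}$$

*Step 2: Nonresonant terms.* Let $\mathcal M_k=\{m\ne0:q_k\mid m,\ 2m^2|\delta_k|<1\}$. For $m\in\mathcal M_k$, the integer nearest to $m\alpha$ is $mp_k/q_k$, so these sets are disjoint. If $m$ lies in none of them, Legendre's theorem on convergents gives $\operatorname{dist}(m\alpha,\mathbb Z)\ge1/(2|m|)$. Such terms contribute at most $\sum_m|m||\hat f_\alpha(m)|$ to (A.6). This sum is bounded, because (A.3) and the Cauchy–Schwarz inequality bound its part over $M\le|m|<2M$ by $CM^{-1/2}$.

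*Step 3: Resonant terms.* For $m\in\mathcal M_k$ we have $e(m\alpha)=e(m\delta_k)$ and $|m\delta_k|<1/2$. Thus $1/(e(m\alpha)-1)=1/(2\pi\mathrm im\delta_k)+O(1)$. Up to a bounded total error, $\mathcal M_k$ therefore contributes
$$(\Xi_k*f_\alpha)(\phi+l\delta_k)-(\Xi_k*f_\alpha)(\phi),\qquad\Xi_k(x)=\sum_{m\in\mathcal M_k}\frac{e(mx)}{2\pi\mathrm im\delta_k}.$$
The partial sums of $\sum_j\sin(jx)/j$ are uniformly bounded, so $\|\Xi_k\|_\infty\le C/(q_k|\delta_k|)$. By (A.4), replacing $f_\alpha$ with $f_{p_k/q_k}$ costs at most $C/q_k$.

Next, add the remaining multiples of $q_k$, namely those with $|m|\ge M_k=(2|\delta_k|)^{-1/2}$. By (A.3) and the Cauchy–Schwarz inequality, this costs at most
$$\frac{CM_k^{-2}}{|\delta_k|}\Big(\sum_{j\ge1}(jq_k)^{-2}\Big)^{1/2}\le\frac C{q_k}.$$
The resulting series is the Fourier series of $Q_{k,l}$. Since $\sum_k1/q_k<\infty$, the theorem follows. ∎

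## Appendix B. Proof of Thm. 2

The integral of $P_k$ over a full period vanishes, so (2) gives $|Q_{k,l}|\le2\|P_k\|_\infty\min\{l,q_{k+1}\}$. By Thm. 1,
$$|E_l(\phi,\theta)|\le C+2\sum_k\|P_k\|_\infty\min\{l,q_{k+1}\}\le C\Lambda_l(1).\tag{B.1}$$

If $lD<\operatorname{tr}\mathsf C_l(\phi)$, the maximizer in (1) lies in $[D,K]$. Otherwise $B_l=0$ and $\Psi_l\le0$. In both cases $B_l=(\max_{[D,K]}\Psi_l)^+$. Since $\Psi_l=l\Psi+E_l$, the first claim follows from (B.1).

The stated consequences follow from
$$\Lambda_l(\kappa)\le1+l^{1-s}\sum_kq_{k+1}^s\,q_k^{-3}\kappa^{q_k},\qquad0\le s\le1.\tag{B.2}$$
This series converges if $s(\mu-1)<3$, which allows $s>1/2$ when $\mu<7$.

Furthermore, $\Psi_l/l\to\Psi$ uniformly in $\phi$ and in $\theta\in[D,K]$. The maximizers therefore converge to $\theta_D$, uniformly in $\phi$. Hence, for every neighborhood $\mathcal I$ of $\theta_D$ and all large $l$,
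$$\max_\phi|B_l(\phi,D)-lR(D)|\le\sup_{\phi,\ \theta\in\mathcal I}|E_l(\phi,\theta)|.\tag{B.3}$$

If $\theta_D\notin\Sigma$, choose $\mathcal I$ so that $\Gamma$ stays at a fixed positive distance from $\Sigma$ for $\theta\in\mathcal I$. Then $f_\alpha$ is bounded and analytic on a fixed strip, so $|\hat f_\alpha(m)|\le Ce^{-c|m|}$. For $m\in\mathcal M_k$, the fraction in (A.6) has modulus at most $\min\{l,q_{k+1}\}$. Together with Step 2, this gives $|E_l|\le C+C\sum_k\min\{l,q_{k+1}\}e^{-cq_k}$ on $\mathcal I$. The last claim now follows from (B.3). ∎

## Appendix C. Proofs of Thms. 3 and 4

We use the variable $\sigma=1/(2\theta)$, in which
$$\partial_\sigma g_\theta(x)=\min\{x,\theta\},\qquad\partial_\sigma^2g_\theta(x)=-2\theta^2\mathbf 1_{x>\theta}\quad\text{a.e.}\tag{C.1}$$

### C.1 From Ripples to the Gain

**Lemma C.1.** *Let $\mathcal A\subset\Sigma$ be measurable. The gain has exact order $\Lambda_l(\kappa)$ on $\mathcal A$ if the following two conditions hold.*

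*(U) For each $\theta_0>0$, $\|P_k\|_\infty\le Cq_k^{-3}\kappa^{q_k}$ for all $\theta\in[\theta_0,K]$.*

*(L) For each $\varepsilon>0$ there are $\eta>0$, $J$ and $k_0$ with the following property. If $k\ge k_0$ and $q_{k+1}\ge q_k^2$, then*
$$\max_{1\le j\le J}|\hat P_k(jq_k)|\ge\eta\,q_k^{-3}\kappa^{q_k}$$
*for all $\theta\in\mathcal A$ outside a set of measure at most $\varepsilon$.*

*Condition (U) alone gives $G_l^*(D)=O(\Lambda_l(\kappa))$ for every $D$.*

*Proof.* Write $\Lambda_l=\Lambda_l(\kappa)$. By (U) and (B.1), $|E_l|\le C\Lambda_l$. Since $\Lambda_l$ is nondecreasing, the upper bound follows as in Appendix B. For the lower bound, fix $\varepsilon$ and restrict attention to $\theta_D\in[\varepsilon,\max\Sigma-\varepsilon]$. All estimates below are uniform on this interval.

*Step 1: Freezing the water level.* For every $n$, $l^{-1}\operatorname{tr}\mathsf C_l(\phi)^n\to\int x^ndN$ uniformly in $\phi$, by bandedness and equidistribution. Since $N$ has no atoms, the eigenvalue distribution functions converge uniformly as well. By (C.1), $|\partial_\sigma^2E_l|\le\epsilon_ll$ for some $\epsilon_l\to0$. We enlarge $\epsilon_l$, if necessary, so that also $\Lambda_l/(\epsilon_ll)\to0$.

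On a neighborhood of $\sigma_D=1/(2\theta_D)$ of fixed size we have $\partial^2_\sigma\Psi\le-2c$. Thus $\partial_\sigma^2\Psi_l\le-cl$ there for large $l$. Taylor's formula with step $t=(\Lambda_l/(\epsilon_ll))^{1/2}$ gives, at $\sigma_D$,
$$|\partial_\sigma\Psi_l|=|\partial_\sigma E_l|\le C\Lambda_l/t+\epsilon_llt\le C(\epsilon_ll\Lambda_l)^{1/2}=o(l).$$
As $\Psi_l$ is concave in $\sigma$, its maximum lies in that neighborhood and exceeds its value at $\sigma_D$ by at most $C\epsilon_l\Lambda_l$. Consequently,
$$0\le B_l(\phi,D)-lR(D)-E_l(\phi,\theta_D)\le o(\Lambda_l).$$
By Thm. 1, $\int_0^1E_l\,d\phi=O(1)$, and therefore
$$G_l(D)\ge-\min_\phi\sum_kQ_{k,l}(\phi)-C-o(\Lambda_l).\tag{C.2}$$

*Step 2: One phase nearly minimizes all the terms.* By periodicity, we can successively choose minimizers $\phi_k$ of $Q_{k,l}$ with $|\phi_k-\phi_{k-1}|\le1/q_k$. By (2), their limit satisfies $|\phi_\infty-\phi_k|\le4/q_{k+1}$. Also,
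$$|Q_{k,l}'|\le2\|P_k\|_\infty/|\delta_k|\le Cq_{k+1}q_k^{-2}.$$
Hence $Q_{k,l}(\phi_\infty)\le\min Q_{k,l}+Cq_k^{-2}$. A real function $Q$ with mean zero satisfies $-\min Q\ge\frac12\|Q\|_1\ge\frac12|\hat Q(m)|$ for every $m$. Thus (C.2) gives
$$G_l(D)\ge\frac12\sum_k\max_m|\hat Q_{k,l}(m)|-C-o(\Lambda_l).\tag{C.3}$$

*Step 3: Averaging over blocklengths.* Take $\eta,J,k_0$ from (L), increasing $k_0$ so that $q_{k_0}\ge2J$. Let $\mathcal K=\{k\ge k_0:q_{k+1}\ge q_k^2\}$. For $k\in\mathcal K$ and $j\le J$, put $x=jq_k|\delta_k|\le J/q_{k+1}\le1/2$. Then
$$|\hat Q_{k,n}(jq_k)|=|\hat P_k(jq_k)|\,\frac{|\sin\pi nx|}{\pi x}.$$
We have $l^{-1}\sum_{n=1}^l|\sin\pi nx|\ge c\min\{1,lx\}$. To see this, use the terms $n\le\max\{1,l/2\}$ if $lx\le1$, and use $|\sin|\ge\sin^2$ otherwise. Averaging (C.3) over the blocklengths $n\le l$ gives
$$G_l^*(D)\ge c\sum_{k\in\mathcal K}\min\{l,q_{k+1}\}\max_{1\le j\le J}|\hat P_k(jq_k)|-C-o(\Lambda_l).$$

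Give index $k$ the weight $\min\{l,q_{k+1}\}q_k^{-3}\kappa^{q_k}$. The indices outside $\mathcal K$ have bounded total weight. By (L) and Markov's inequality, outside a set of water levels of measure at most $2\varepsilon$, the indices satisfying the inequality in (L) carry at least half the weight of $\mathcal K$.

For such water levels, $G_l^*\ge c\Lambda_l-C$ for large $l$. Since $G_l^*\ge0$, decreasing $c$ gives $1+G_l^*\ge c\Lambda_l$, including for the finitely many remaining $l$. The total discarded measure is at most $4\varepsilon$. ∎

We will verify (L) using the following elementary estimate.

**Lemma C.2.** *Let $\omega$ be a real function of $\theta\in[\theta_0,K]$, and let $A>0$. Suppose that on each of at most $3q$ intervals, $\omega$ is $C^2$ and $|\partial_\sigma^2\omega|\ge cA/q$. Then the subset of these intervals on which $|\omega|\le\eta Aq^{-3}$ has measure at most $C\sqrt\eta$.*

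*Proof.* Suppose the part of the subset in one interval has $\sigma$-measure $s>0$. It then contains three points at mutual distances at least $s/3$. Their second divided difference gives $cA/q\le C\eta Aq^{-3}s^{-2}$, so $s\le C\sqrt\eta/q$. Sum over the intervals and change variables. ∎

### C.2 Proof of Thm. 3

For a one-step source and $\xi=p/q$, the standard discriminant identity is
$$\det(z-\mathsf S(\phi,\nu))=\rho^q\big(W(z,\phi)-2\cos\nu\big),\qquad W=\operatorname{tr}\mathsf M_q^\xi .\tag{C.4}$$

**Part (a).** Condition (U) with $\kappa=1$ is part of Thm. 1. We verify (L), writing $\xi=p/q=p_k/q_k$ and assuming $q_{k+1}\ge q^2$.

We first show that the periodic spectra occupy little of $\{L>0\}$, a fact that goes back to Last [16]. Let $L_{k,\phi}(\theta)=\int\ln|\theta-x|\,dN_{\xi,\phi}(x)-\ln\rho$. On $\operatorname{spec}\mathsf H_\xi(\phi)$ we have $|W|\le2$, so (C.4) gives $L_{k,\phi}=0$ there.

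The moments of $N_{\xi,\phi}$ are Riemann sums that converge to those of $N$, uniformly in $\phi$. The map $x\mapsto\ln|\cdot-x|$ is continuous into $L^1[-K,K]$. Hence $L_{k,\phi}\to L$ in $L^1[-K,K]$, uniformly in $\phi$. For any $t>0$,
$$\operatorname{meas}\big(\operatorname{spec}\mathsf H_\xi(\phi)\cap\{L>0\}\big)\le\operatorname{meas}\{|\theta|\le K:0<L(\theta)<t\}+\frac{\|L_{k,\phi}-L\|_1}t .$$
The left side therefore tends to zero as $k\to\infty$, uniformly in $\phi$.

Fix $n$, and consider the phases $\phi_i=i/(nq)$, $0\le i<n$. Discarding a subset of $\{L>0\}$ of measure $o(1)$, we may assume that $\theta$ lies in none of the spectra of the $\mathsf H_\xi(\phi_i)$. Each count $m_i(\theta)=qN_{\xi,\phi_i}((\theta,\infty))$ is then an integer.

For each $0\le j\le q$, the real $\theta$ that avoid these spectra and have all counts equal to $j$ form an interval. The spectrum of $\mathsf H_\xi(\phi)$ is Lipschitz and $1/q$-periodic in $\phi$. By (F1), every point of $\Sigma$ is thus within $\varrho=C/(nq)+C|\delta_k|^{1/2}$ of one of the $n$ spectra. Each of the $q+1$ intervals therefore meets $\Sigma$ in measure at most $2\varrho$. Since $|\delta_k|\le q^{-3}$, their total contribution is at most $C/n+Cq^{-1/2}$.

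At each remaining water level, $m_i(\theta)\ne m_0(\theta)$ for some $i$. Put $\omega_i(\theta)=P_k(\phi_i)-P_k(\phi_0)$. By (C.1),
$$\partial_\sigma^2\omega_i=-2\theta^2(m_i-m_0)/q .$$
The integer $m_i-m_0$ is constant on each of the at most $2q+1$ components of the complement of the two spectra. Discard the levels below a small $\theta_0$, and apply Lemma C.2 on the components where this integer is nonzero. Outside a further set of measure $Cn\sqrt\eta$, we obtain $\max P_k-\min P_k\ge\eta q^{-3}$.

Choosing first $n$ and $\theta_0$, then $\eta$, and finally $k_0$ makes the total discarded measure at most $\varepsilon$. At the remaining levels, $\sum_{j\ge1}|\hat P_k(jq)|\ge\eta q^{-3}/4$. By Lemma A.3, the terms with $j>J$ sum to at most $Cq^{-3}J^{-2}$. For a sufficiently large fixed $J$, some $j\le J$ therefore has $|\hat P_k(jq)|\ge\eta q^{-3}/(8J)$. This proves (L), and Lemma C.1 gives (a).

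**Part (b).** For real $\phi$ and $z\in\Gamma\setminus\{\theta\}$, write $W(z,\phi)=2\cos\nu_0$. By (C.4) and (A.2), $|\operatorname{Im}\nu_0|\ge cqy$. The $\nu$-average of $1/(W-2\cos\nu)$ has modulus $1/|2\sin\nu_0|$. Hence
$$|V_z(\phi)|\le\frac{|\partial_\phi W(z,\phi)|}{2q\sinh(cqy)}.\tag{C.5}$$

We now show that $\partial_\phi W$ is exponentially small near $\theta_D$, following the generalized Chambers formula of Jitomirskaya and Marx [17]. Let $\theta_D$ satisfy (F2). Since $\mathsf M(\theta_D,\cdot)$ is homotopic to a constant, the rotation angle in (F2) is a periodic real-analytic function. Its mean on each nearby horizontal line is the same real number. By equidistribution, there is thus $t_0>0$ with
$$\sup_{|\operatorname{Im}\phi|\le t_0}\|\mathsf M_n^\alpha(\theta_D,\phi)\|=e^{o(n)}.$$

Fix $n$ for which this supremum is below $e^{\pi t_0n}$. By continuity, the same bound holds for $\xi$ near $\alpha$ and $|z-\theta_D|\le2y_0$, for some $0<y_0<\min\{1,\theta_D/2\}$. For large $k$, submultiplicativity gives $|W|\le Ce^{\pi t_0q}$ on the strip. Since $W$ has period $1/q$ in $\phi$, its Fourier series yields $|\partial_\phi W|\le Cqe^{-\pi t_0q}$ for real $\phi$.

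Let $|\theta-\theta_D|\le y_0$, and consider (A.5). Since $P'$ has mean zero, we may subtract the mean from each of its parts. The first term is $O(e^{-cq})$. By (C.5), the part of the contour with $y\le y_0$ contributes $O(e^{-\pi t_0q})$. On the rest of the contour, Lemma A.3 gives $|V_z-\hat V_z(0)|\le Ce^{-cy_0q}$.

Thus $\|P_k\|_\infty\le Ce^{-cq_k}$ on a neighborhood of $\theta_D$. Eqns. (B.1) and (B.3) complete the proof. ∎

### C.3 Proof of Thm. 4

The measure of $\Sigma$ is given by (F3). It suffices to verify (U) and (L) for $q=q_k\ge3$. Chambers' formula [18] states that
$$\det(z-\mathsf S(\phi,\nu))=\Delta(z)-A_1\cos2\pi q\phi-A_2\cos\nu,\qquad A_1=2\lambda^q,\quad A_2=2\rho^q,\tag{C.6}$$
where $\Delta$ is a real polynomial of degree $q$.

*Condition (U).* For $\lambda>\rho$ this is part of Thm. 1. For $\lambda<\rho$, (C.6) gives $|\partial_\phi W|\le4\pi q\kappa^q$. The first term of (A.5) vanishes, so (C.5) yields
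$$|P'|\le C\kappa^q\Big(\int_0^1\frac{y\,dy}{\sinh(cqy)}+\frac1{\sinh(cq)}\Big)\le C\kappa^qq^{-2}.$$
Since $P$ has mean zero and period $1/q$, (U) follows.

*Condition (L).* For $s\in[0,\pi]$, let $x_1(s)\le\dots\le x_q(s)$ be the eigenvalues of $\mathsf S(s/(2\pi q),s)$. They are the roots of $\Delta(x)=(A_1+A_2)\cos s$. Each $x_j$ is injective and, by Weyl's inequality, $(C/q)$-Lipschitz, so it is strictly monotone. For $0<s<\pi$ the roots are simple, because a multiple root would produce nonreal roots at some nearby $s$. In particular, $x_j(s)$ then lies in the range of no other $x_i$.

By (C.6), the ranges of the $x_j$ cover $\bigcup_\phi\operatorname{spec}\mathsf H_{p/q}(\phi)$. Fix a small $\zeta>0$, and let
$$\mathcal J_j=\{x_j(s):|\cos s|\le1-2\zeta\}.$$
If $q_{k+1}\ge q^2$, then (F1) and the Lipschitz bound show that these $q$ intervals cover $\Sigma$, except for a set of measure at most $C\sqrt\zeta+Cq^{-1/2}$.

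Let $U_1=\cos2\pi q\phi$ and $U_2=\cos\nu$, with $\phi$ and $\nu$ independent and uniform. Each has density at least $1/\pi$ on $(-1,1)$. The ripple is even in $\phi$, so
$$\omega(\theta):=\hat P(q)=q^{-1}\,\mathbb E\{U_1\operatorname{tr}g_\theta(\mathsf S)\}$$
is real.

Let $\theta=x_j(s)\in\mathcal J_j$ and $t=(A_1+A_2)\cos s$. As $(\phi,\nu)$ varies, only the $j$-th eigenvalue crosses $\theta$, and it does so when $A_1U_1+A_2U_2$ crosses $t$. By (C.1) and the symmetry of $U_1$,
$$|\partial_\sigma^2\omega|=\frac{2\theta^2}q\Big|\mathbb E\big\{U_1\mathbf 1_{A_1U_1+A_2U_2>t}\big\}\Big|=\frac{2\theta^2}q\,\mathbb E\big\{U_1^+\mathbf 1_{|A_2U_2-t|\le A_1U_1}\big\}.$$
If $U_1\ge1-\zeta$ and $|U_2-\cos s|\le\zeta\kappa^q$, then
$$|A_2U_2-t|\le A_1\zeta+A_1(1-2\zeta)\le A_1U_1 .$$
This event has probability at least $2\zeta^2\kappa^q/\pi^2$. Since $\theta\ge a-2\lambda-2\rho>0$, we obtain $|\partial_\sigma^2\omega|\ge c\zeta^2\kappa^q/q$ on each $\mathcal J_j$.

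Choose $\zeta$ small and $k_0$ large, and then apply Lemma C.2 with $A=\kappa^q$ and $\eta$ small. This gives (L) with $J=1$, and Lemma C.1 completes the proof. ∎

## Appendix D. Proof of Cor. 1

Fix any sequence of blocklengths tending to infinity. By Def. 2 and Fatou's lemma, the water levels at which $1+G_l^*<c\Lambda_l(\kappa)$ for all large $l$ in this sequence have measure at most $\varepsilon$. Letting $\varepsilon\to0$ shows that, along the sequence,
$$\limsup\frac{1+G_l^*(D)}{\Lambda_l(\kappa)}>0\quad\text{for almost every }\theta_D\in\mathcal A.\tag{D.1}$$
Since $\Lambda_l(\kappa)$ increases to $1+\sum_kq_{k+1}q_k^{-3}\kappa^{q_k}$, this and the upper bound in Def. 2 give the boundedness criterion.

The series in (B.2) converges if $s=0$, if $s(\mu-1)<3$, or if $s\beta<\ln(1/\kappa)$. This gives the upper bounds on the growth exponent.

For the lower bounds, note that $\Lambda_{q_{k+1}}(\kappa)\ge q_{k+1}q_k^{-3}\kappa^{q_k}$. Apply (D.1) to $l=q_{k+1}$, along a subsequence that attains the limit superior defining $\mu$ (if $\kappa=1$) or $\beta$ (if $\kappa<1$). Finally, $1+G_l$ and its running maximum $1+G_l^*$ have the same upper growth exponent. ∎
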